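# The Exact Confidence Width of the Gaussian Mechanism in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, how wide confidence intervals must be when $k$ adaptively chosen linear queries are answered by adding $N(0,\sigma^2)$ noise to averages over $n$ samples. Whenever $k\to\infty$ and $n\sigma^2\to\infty$, the smallest width with simultaneous coverage $1-\beta$ is
$$(1+o(1))\left[\,2\Phi\!\left(\frac{\sqrt k}{4n\sigma}\right)-1+\sigma\sqrt{2\ln(k/\beta)}\,\right],$$
uniformly over $\beta\le 1/2$. Here $\Phi$ is the standard normal distribution function. An analyst with two rounds of queries attains this width, so further adaptivity does not help to first order. We also prove an explicit finite-sample bound. With a million samples, width $0.1$ and 95% coverage, it certifies over twenty times as many queries as the bounds of Rogers et al. and Jung et al.

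## 1 Introduction

An analyst who chooses each question after seeing earlier answers can overfit a data set, and classical confidence intervals then lose their coverage. The simplest defense is the *Gaussian mechanism*, which adds independent normal noise to each empirical average. To use it, one must know how much noise to add and how wide an interval to report.

One line of work derives such intervals from differential privacy [Dwork et al., 2015b, Bassily et al., 2016, Jung et al., 2020]. Another uses mutual information [Russo and Zou, 2016, Xu and Raginsky, 2017]. Refinements adapt to the variance of the queries [Feldman and Steinke, 2018, Shenfeld and Ligett, 2021]. Our starting point is Theorem 2.1 of Anonymous [2018], which combines the two approaches into an explicit width; a sharper form appears in Rogers et al. [2020]. Experiments in those two papers place a simple two-round attack within a factor of $2.5$ of the corresponding bound on root mean squared error. They leave open whether the gap comes from a loose bound or a weak attack. They also leave open the correct dependence on the confidence level.

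This paper answers both questions asymptotically, by proving upper and lower bounds whose ratio tends to one.

### 1.1 Contributions

**The exact width.** Theorem 2.2 gives the formula in the abstract. Corollary 2.3 optimizes it over the noise level. When the width tends to zero and $\ln(k/\beta)=o(k)$, its best value is
$$(1+o(1))\left(\frac{4k\ln(k/\beta)}{\pi n^2}\right)^{1/4}.$$

**An explicit interval.** Theorem 2.1 is a closed-form, finite-sample bound with this optimal leading constant. Its overfitting term does not depend on $\beta$.

**Two rounds are asymptotically optimal.** Theorems 3.1 and 3.2 show that thresholding the correlation with noisy marginals overfits, to first order, as much as any strategy on any population.

**Method.** We bound the moment generating function of the overfitting directly. We first whiten the queries in the order they were asked. A transportation inequality then reduces the problem to one about a martingale with Gaussian increments and a small-ball probability for a sum of independent vectors. We bound that probability without any dependence on the dimension. Section 3.2 credits the classical tools involved.

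### 1.2 Preliminaries

The data are $\boldsymbol X=(X_1,\dots,X_n)\sim\mathcal D^n$. A query is a measurable function $\phi:\mathcal X\to[0,1]$, with population mean $\phi(\mathcal D)$ and sample mean $\phi(\boldsymbol X)$. In round $j\in[k]$, the analyst chooses $\phi_j$ from the earlier answers and receives
$$a_j=\phi_j(\boldsymbol X)+\sigma Z_j,$$
where the $Z_j$ are independent standard normals. The analyst may know $\mathcal D$ and may randomize.

The mechanism is *$(\tau,\beta)$-accurate* if $\Pr[\max_j|a_j-\phi_j(\mathcal D)|>\tau]\le\beta$ for every domain, population and analyst. Let $W(n,k,\sigma,\beta)$ be the infimum of such $\tau$. Throughout,
$$\mu=\frac{\sqrt k}{n\sigma},\qquad \ell=\ln\frac k\beta,\qquad b(\mu)=2\Phi(\mu/4)-1 .$$
The function $b$ is increasing and concave on $[0,\infty)$, and $b(\mu)\sim\mu/\sqrt{8\pi}$ as $\mu\to0$. Between numerical quantities, $\sim$ means that the ratio tends to one. Appendix A contains the remaining definitions.

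## 2 Confidence Intervals for the Gaussian Mechanism

**Confidence bounds.** We begin with the finite-sample result.

**Theorem 2.1.** *Let $n\ge16$ and $\mu\le1/2$, and put*
$$B=\frac{\mu}{\sqrt{8\pi}}+\frac{5\mu^2}{8}+\frac1{\sqrt n},\qquad s^2=\sigma^2+\frac1{3n}.$$
*For every $\beta\in(0,1)$, the Gaussian mechanism is $(\tau,\beta)$-accurate with $\tau=B+s\sqrt{2\ln(2k/\beta)}$.*

The proof is in Appendix C.1. The next theorem shows that the constant $1/\sqrt{8\pi}$ is optimal. It places no restriction on $\mu$.

**Theorem 2.2.** *Along any sequence of parameters with $k\to\infty$, $n\sigma^2\to\infty$ and $\beta\in(0,1/2]$,*
$$W(n,k,\sigma,\beta)\sim b(\mu)+\sigma\sqrt{2\ell}.$$

The proof is in Appendix C.3. The condition $n\sigma^2\to\infty$ says that the added noise dominates the sampling error of a fixed query. We do not determine the exact width for smaller noise. However, smaller noise cannot improve the optimal width when $\ell=o(k)$.

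**Corollary 2.3.** *Suppose that $\beta\le1/2$, that $\ell=o(k)$, and that $\kappa=\sqrt{2k\ell}/n$ stays bounded. Then*
$$\inf_{\sigma\ge0}W(n,k,\sigma,\beta)\sim\inf_{t>0}\left\{b(t)+\frac\kappa t\right\}.$$
*If also $\kappa\to0$, both sides are asymptotic to $(4k\ell/\pi)^{1/4}/\sqrt n$, and this width is attained by $\sigma^2=\frac1{4n}\sqrt{k/(\pi\ell)}$.*

The proof is in Appendix C.4. In the last regime, an optimally tuned mechanism of width $\tau$ therefore uses $n\sim\frac2{\sqrt\pi}\sqrt{k\ln(k/\beta)}/\tau^2$ samples.

**Comparison with prior work.** The earlier explicit widths each involve a noise term of order $\sigma\sqrt\ell$ and an overfitting term. The table lists the overfitting terms for small $\mu$. It also lists how many queries each bound certifies at $n=10^6$, $\tau=0.1$ and $\beta=0.05$.

| Bound | Overfitting term | Queries certified |
|---|---|---|
| Anonymous [2018], Theorem 2.1 | at least $\mu\sqrt{2/\beta}$ | under $2.2\times10^4$ |
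| Rogers et al. [2020], Theorem 2.1 | at least $\mu/\sqrt{2\beta}$ | under $8\times10^4$ |
| Jung et al. [2020], Theorem 4.3 | order $\mu\sqrt{\ln(1/\beta)}$ | roughly $10^4$ |
| Theorem 2.1 above | $\mu/\sqrt{8\pi}+O(\mu^2+n^{-1/2})$ | at least $1.7\times10^6$ |

The first two counts follow because those bounds force $n^2\tau^4\ge c\,k\ln(4k/\beta)/\beta$, with $c=16$ and $c=4$ respectively. For the last row, $\sigma=0.0078$ gives $\tau<0.099$. At fixed $\beta$, the gain in sample size is a constant factor. As $\beta\to0$, it has order $\sqrt{\ln(1/\beta)}$ over Jung et al. and order $\beta^{-1/2}$ over the other two bounds.

Our results concern the Gaussian mechanism, and other mechanisms can have better rates. Dagan and Kur [2020] remove the $\sqrt{\ln k}$ factor in the sample size by using bounded noise. Gribelyuk et al. [2026] use a hierarchy of reweighted samples and need only $(\sqrt k/\tau+1/\tau^2)\,\mathrm{polylog}(k/\tau\beta)$ points. We do not improve that rate. Corollary 2.3 shows that no tuning or analysis of the Gaussian mechanism can match it in general.

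**Bounds for mean squared error.** The same argument controls second moments.

**Theorem 2.4.** *Under the assumptions of Theorem 2.1,*
$$\mathbb E\max_{j}(a_j-\phi_j(\mathcal D))^2\le\Big(B+s\sqrt{2\ln(2k)+2}\Big)^2,$$
*and for each $j$,*
$$\mathbb E(a_j-\phi_j(\mathcal D))^2\le\sigma^2+\Big(B+\frac{2}{\sqrt{3n}}\Big)^2 .$$

The proof is in Appendix C.1. If $k\to\infty$, $n\sigma^2\to\infty$ and $\mu\to0$, the second bound is asymptotic to $\sigma^2+k/(8\pi n^2\sigma^2)$. Theorem 3.1 below, with $d=k-1$, matches this value.

## 3 The Power of Analyst Strategies

For a query $\phi$ chosen from the transcript, we call $\Delta=\phi(\boldsymbol X)-\phi(\mathcal D)$ its *overfitting*.

### 3.1 A two-round analyst strategy

The following is a version of a standard attack [Freedman, 1983, Dwork et al., 2015a,c, Anonymous, 2018]. Fix $1\le d<k$, let $\mathcal D$ be uniform on $\{-1,1\}^d$, and put $\nu=\sqrt d/(n\sigma)$.

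1. Ask $\phi_j(x)=(1+x(j))/2$ for each $j\le d$.
2. Use all $k-d$ remaining queries to ask
$$\phi^*(x)=\mathbf 1\left\{\frac1{\sigma\sqrt d}\sum_{j\le d}x(j)\left(a_j-\tfrac12\right)>\frac\nu4\right\}.$$

**Theorem 3.1.** *The overfitting of $\phi^*$ satisfies*
$$\mathbb E\Delta\ge e^{-1/(8n\sigma^2)}\,b(\nu)-\frac1{2n\sigma}.$$

The proof is in Appendix C.2.

### 3.2 Multi-round analyst strategies

Our main technical result says that no analyst does substantially better, even on an event of small probability.

**Theorem 3.2.** *Let any analyst choose a query after seeing all $k$ answers, and let $\Delta$ be its overfitting.*

*(a) If $n\ge16$ and $\mu\le1/2$, then $\mathbb E e^{t\Delta}\le\exp\big(tB+t^2/(6n)\big)$ for all $t\ge0$.*

*(b) For all $\mu_0,\varepsilon>0$ there are $c>0$ and $n_0$, depending only on $\mu_0$ and $\varepsilon$, such that*
$$\Pr[\Delta>b(\mu)+\varepsilon]\le e^{-cn}\qquad\text{whenever }n\ge n_0\text{ and }\mu\le\mu_0 .$$

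The proof is in Appendix B. For comparison, the direct argument from Gaussian differential privacy [Dong et al., 2022] gives $\mathbb E\Delta\le b(2\mu)$. That bounds only the mean, and it is twice too large for small $\mu$.

The proof uses several classical ideas. The whitening is that of the Kalman filter. Lemma B.1 uses the coordinate-by-coordinate coupling of Talagrand [1996], and is a discrete relative of the variational formula of Boué and Dupuis [1998]. Lemma B.2 combines the Fourier approach to small-ball probabilities, due to Esseen and Halász, with the Cramér–Rao argument. Lemma B.3 is a form of the Ball–Barthe determinant inequality [Barthe, 1998].

## A Omitted Definitions

We write $|\cdot|$ for the Euclidean norm. The symbol $\mathbb E_{\mathcal D}$ averages over $x\sim\mathcal D$ with everything else held fixed. In upper bounds we condition on the analyst's coins, so the analyst is deterministic.

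### A.1 Standard Inequalities

We use three published results. The first is due to Talagrand [1996]; for the others, see Boucheron et al. [2013].

- **Transportation.** If a real random variable $\eta$ has a density and distribution function $F$, and $\xi=\Phi^{-1}(F(\eta))$, then $\mathbb E(\eta-\xi)^2\le2\,\mathrm{KL}(\mathrm{law}(\eta)\,\|\,N(0,1))$.
- **Gaussian concentration.** If $G$ is a standard normal vector and $f$ is real and $\omega$-Lipschitz, then $\operatorname{Var}f(G)\le\omega^2$ and $\mathbb Ee^{t(f(G)-\mathbb Ef(G))}\le e^{t^2\omega^2/2}$.
- **Hoeffding's lemma.** If $U$ lies in an interval of length one, then $\ln\mathbb Ee^{\lambda U}\le\lambda\mathbb EU+\lambda^2/8$.

### A.2 Normalized Games

**Definition A.1.** A *game of size $m$* consists of measurable functions $v_j(x)=v_j(x;y_1,\dots,y_{j-1})$ for $j\in[k]$. For every $y\in\mathbb R^k$, the vector $v=(v_1,\dots,v_k)$ must satisfy $\mathbb E_{\mathcal D}v=0$ and take all its values in some ball of radius $\mu/2$. The *transcript* is generated by
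$$Y_j=\sum_{i\le m}v_j(X_i;Y_{<j})+Z_j .$$
A final query $\phi$ is chosen as a function of the transcript, and we put $\psi=\phi-\phi(\mathcal D)$.

The Gaussian mechanism gives a game of size $n$, with
$$v_j=\frac{\phi_j-\phi_j(\mathcal D)}{n\sigma},\qquad Y_j=\frac{a_j-\phi_j(\mathcal D)}{\sigma}.$$
Indeed, $v$ takes values in a cube of side $1/(n\sigma)$. In any game, $|v|\le\mu$ and $\mathbb E_{\mathcal D}|v|^2\le\mu^2/4$.

For each $y$, define
$$\Sigma=\mathbb E_{\mathcal D}vv^\top,\qquad C=I+m\Sigma=LL^\top,\qquad u=L^{-1}v,\qquad V=|u|^2,$$
where $L$ is lower triangular with positive diagonal. The first $j$ rows of $L$ depend only on $v_1,\dots,v_j$. Hence $u(x)$ is *predictable*: its $j$th coordinate depends only on $y_{<j}$.

**Lemma A.2.** *For every $y$,*
$$V\le\mu^2,\qquad \mathbb E_{\mathcal D}V\le\frac{\mu^2}4,\qquad\mathbb E_{\mathcal D}uu^\top\preceq \frac Im,\qquad\mathbb E_{\mathcal D}\Big(V-\frac{\mu^2}4\Big)_+\le\frac1m .$$

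*Proof.* Since $C\succeq I$, the map $L^{-1}$ is a contraction. This gives the first two claims. The third follows from $m\Sigma\preceq C$.

For the fourth, the values of $u$ lie in a ball of radius $\mu/2$. Let $e$ be a unit vector whose span contains the center of that ball. The component of $u$ orthogonal to $e$ has norm at most $\mu/2$, so $V\le\mu^2/4+\langle e,u\rangle^2$. Now apply the third claim. □

### A.3 Causal Couplings

**Definition A.3.** A *causal coupling* is a random pair $(y,\xi)\in\mathbb R^k\times\mathbb R^k$ such that each $\xi_j$ is a function of $y_{\le j}$ and is standard normal conditionally on $y_{<j}$. The law of $y$ need not be that of the transcript. Given such a pair, put
$$M(x)=\langle u(x),\xi\rangle,\qquad\rho(x)=e^{M(x)-V(x)/2}.$$
We write $\mathbf E=\mathbb E\,\mathbb E_{\mathcal D}$ for the average over both the pair and $x$.

For any bounded predictable vector $p$, successive conditioning gives
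$$\mathbb E\langle p,\xi\rangle^2=\mathbb E|p|^2,\qquad\mathbb E\,e^{\langle p,\xi\rangle-|p|^2/2}=1. \tag{1}$$
In particular, $\mathbf EM^2=\mathbf EV$, $\mathbf E\rho=1$ and $\mathbf Ee^{tM}\le e^{t^2\mu^2/2}$. Also, $\mathbb E_{\mathcal D}M=0$ for every value of $(y,\xi)$.

**Lemma A.4.** *Every causal coupling satisfies*
$$\mathbf E|M|\le\frac{\mu}{\sqrt{2\pi}}+\frac1{\sqrt m},\qquad\mathbf E[\rho\psi]\le b(\mu)+O(m^{-1/4}),$$
*where the implicit constant depends only on an upper bound for $\mu$.*

*Proof.* For each $x$, shrink the coordinates of $u$ toward zero to obtain a predictable vector $u^\circ$ with
$$\sum_{i\le j}(u_i^\circ)^2=\min\Big\{\sum_{i\le j}u_i^2,\ \frac{\mu^2}4\Big\}\quad\text{for all }j .$$
Define $M^\circ,V^\circ,\rho^\circ$ from $u^\circ$. We have $|u-u^\circ|^2\le V-V^\circ=(V-\mu^2/4)_+$. So (1) and Lemma A.2 give
$$\mathbf E(M-M^\circ)^2\le1/m.$$

Let $G$ be an independent standard normal and put $N=M^\circ+\sqrt{\mu^2/4-V^\circ}\,G$. By (1), $N$ has the moment generating function of a centered normal with variance $\mu^2/4$. Jensen's inequality over $G$ gives
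$$\mathbf E|M^\circ|\le\mathbb E|N|=\frac\mu{\sqrt{2\pi}},\qquad\mathbf E(\rho^\circ-1)_+\le\mathbb E\big(e^{N-\mu^2/8}-1\big)_+=b(\mu).$$
The first claim follows. Since $V\ge V^\circ$, we have $\rho-\rho^\circ\le\rho\ln(\rho/\rho^\circ)\le\rho|M-M^\circ|$. By Cauchy–Schwarz,
$$\mathbf E(\rho-1)_+\le b(\mu)+O(m^{-1/2}).$$

Next,
$$\mathbb E_{\mathcal D}[\rho\psi]=\mathbb E_{\mathcal D}[(\rho-1)\phi]-\phi(\mathcal D)(\mathbb E_{\mathcal D}\rho-1)\le\mathbb E_{\mathcal D}(\rho-1)_++|\mathbb E_{\mathcal D}\rho-1| .$$
To bound the last term, draw $x,x'\sim\mathcal D$ independently and put $\zeta=\langle u(x),u(x')\rangle$. Lemma A.2 gives $\mathbb E\zeta^2\le\mu^2/(4m)$. Applying (1) to $u(x)+u(x')$ gives $\mathbb E[\rho(x)\rho(x')e^{-\zeta}]=1$. Therefore
$$\mathbb E(\mathbb E_{\mathcal D}\rho-1)^2=\mathbb E[\rho(x)\rho(x')(1-e^{-\zeta})]\le\mathbb E[\rho(x)\rho(x')\zeta]=O(m^{-1/2}),$$
again by Cauchy–Schwarz. This proves the second claim. □

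## B Omitted Bounds on Overfitting

### B.1 Reduction to a Small-Ball Problem

**Lemma B.1.** *Consider a game of size $m$, a number $\lambda\ge0$, and a set $\mathcal G\subseteq\mathbb R^k$ of positive Lebesgue measure. There is a causal coupling with $y\in\mathcal G$ almost surely such that*
$$\ln\mathbb E\Big[\mathbf 1_{\mathcal G}(Y)\,e^{\lambda\sum_{i\le m}\psi(X_i)}\Big]\le\mathbb E\Big[\tfrac12\ln\det C-\tfrac m2\mathbb E_{\mathcal D}V+\ln H\Big].$$
*The right side averages over the coupling. For fixed $(y,\xi)$, we have put $h=M+\lambda\psi$ and*
$$H=\sup_{t\in\mathbb R^k}\ \mathbb E_{\boldsymbol X'\sim\mathcal D^m}\exp\Big(\sum_ih(X_i')-\tfrac12\Big|\sum_iv(X_i')-t\Big|^2\Big).$$

*Proof.* Write $S=\sum_iv(X_i')$. The expectation on the left equals $\int f$, where
$$f(y)=\mathbf 1_{\mathcal G}(y)\,(2\pi)^{-k/2}\,\mathbb E_{\boldsymbol X'}\exp\Big(\lambda\sum_i\psi(X_i')-\tfrac12|y-S|^2\Big).$$
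Draw $y$ from the density $f/\int f$. Since $S$ is bounded, $y$ has Gaussian tails and all the expectations below are finite.

Put $\eta=L^{-1}y$. Given $y_{<j}$, the coordinate $\eta_j$ is an increasing affine function of $y_j$ with slope $1/L_{jj}$. Hence
$$q(y)=(2\pi)^{-k/2}(\det C)^{-1/2}e^{-|\eta|^2/2}$$
is a probability density, namely the one under which the $\eta_j$ are independent standard normals.

Let $F_j$ be the distribution function of $y_j$ given $y_{<j}$ under $f/\int f$, and set $\xi_j=\Phi^{-1}(F_j(y_j))$. This defines a causal coupling. The chain rule and the transportation inequality give $\mathrm{KL}(\mathrm{law}(y)\|q)\ge\frac12\mathbb E|\eta-\xi|^2$. Thus
$$\ln\int f=\mathbb E\ln\frac fq-\mathrm{KL}(\mathrm{law}(y)\|q)\le\mathbb E\Big[\ln\frac fq-\tfrac12|\eta-\xi|^2\Big]. \tag{2}$$

Put $z=L^{-\top}\xi$, so that $\langle\eta,\xi\rangle=\langle y,z\rangle$ and $M=\langle v,z\rangle$. Expanding the squares shows that
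$$\tfrac12|\eta|^2-\tfrac12|\eta-\xi|^2-\tfrac12|y-S|^2=\langle S,z\rangle-\tfrac12|S-(y-z)|^2-\tfrac12\big(|\xi|^2-|z|^2\big).$$
Here $\langle S,z\rangle=\sum_iM(X_i')$ and $|\xi|^2-|z|^2=z^\top(C-I)z=m\,\mathbb E_{\mathcal D}M^2$. So the last integrand in (2) is at most
$$\tfrac12\ln\det C-\tfrac m2\mathbb E_{\mathcal D}M^2+\ln H.$$
The lemma follows because $\mathbf EM^2=\mathbf EV$. □

The next two lemmas show that the small-ball factor in $H$ almost cancels the determinant.

**Lemma B.2.** *Let $w_1,\dots,w_n$ be i.i.d. vectors in a ball of radius $\mu/2$ in $\mathbb R^k$, with covariance $\Gamma$. For every $t\in\mathbb R^k$,*
$$\ln\mathbb E\exp\Big(-\tfrac12\Big|\sum_iw_i-t\Big|^2\Big)\le-\tfrac12\ln\det(I+n\Gamma)+\frac{3n\mu^4}{32}.$$

*Proof.* Let $D=w_1-w_2$ and $\Psi(g)=\mathbb E[1-\cos\langle g,D\rangle]$. Then $|\mathbb Ee^{\mathrm i\langle g,w_1\rangle}|^2=1-\Psi(g)\le e^{-\Psi(g)}$. For a standard normal vector $G$ we have $e^{-|x|^2/2}=\mathbb Ee^{\mathrm i\langle G,x\rangle}$. So the expectation in the lemma is at most $\mathbb Ee^{-n\Psi(G)/2}$.

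For $\alpha\ge0$, let $\pi$ be the density proportional to $e^{-U}$, where $U(g)=|g|^2/2+\alpha\Psi(g)$. Since $\cos\le1$,
$$\nabla^2U\preceq P:=I+2\alpha\Gamma.$$
Fix a nonzero value of $D$, and put
$$e=P^{-1}D,\qquad r=\langle D,e\rangle\le\mu^2,\qquad c=\mathbb E_\pi\cos\langle g,D\rangle .$$
Integration by parts gives
$$\mathbb E_\pi[\sin\langle g,D\rangle\,\partial_eU]=rc,\qquad\mathbb E_\pi(\partial_eU)^2=\mathbb E_\pi\partial_e^2U\le r .$$
By Cauchy–Schwarz, $r^2c^2\le r\,\mathbb E_\pi\sin^2\langle g,D\rangle\le r(1-c^2)$. Hence $c\le(1+r)^{-1/2}$, and
$$1-c\ge\frac r{1+r+\sqrt{1+r}}\ge\frac{r}{2+3r/2}\ge\Big(\frac12-\frac{3\mu^2}8\Big)r .$$
This also holds when $D=0$. The average of $r$ over $D$ is $\operatorname{tr}(2\Gamma P^{-1})$, so
$$-\frac{d}{d\alpha}\ln\mathbb Ee^{-\alpha\Psi(G)}=\mathbb E_\pi\Psi\ge\Big(\frac12-\frac{3\mu^2}8\Big)\frac d{d\alpha}\ln\det(I+2\alpha\Gamma).$$
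Integrate from $0$ to $n/2$, and use $\ln\det(I+n\Gamma)\le n\operatorname{tr}\Gamma\le n\mu^2/4$. □

**Lemma B.3.** *Fix $y$ in a game of size $n$. Let $p$ be a probability density with respect to $\mathcal D$ such that $\ln p$ is bounded, and let $\Sigma_p$ be the covariance of $v$ under $p$. Then*
$$\ln\det(I+n\Sigma_p)\ge\ln\det C+\mathbb E_{\mathcal D}[(1+nV)\ln p].$$

*Proof.* Put $\bar u=(1,\sqrt n\,u)\in\mathbb R^{k+1}$ and $A_0=\operatorname{diag}(0,L^{-1}L^{-\top})$. Then $A_0+\mathbb E_{\mathcal D}\bar u\bar u^\top=I$. Let $A=A_0+\mathbb E_{\mathcal D}[p\,\bar u\bar u^\top]$. Its top-left entry is $1$, and taking the Schur complement gives $\det A=\det(I+n\Sigma_p)/\det C$.

A unit eigenvector $e$ of $A$ has eigenvalue $e^\top A_0e+\mathbb E_{\mathcal D}[\langle e,\bar u\rangle^2p]$. This is a weighted average of $1$ and the values of $p$. By concavity, its logarithm is at least $\mathbb E_{\mathcal D}[\langle e,\bar u\rangle^2\ln p]$. Sum over an orthonormal eigenbasis and use $|\bar u|^2=1+nV$. □

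### B.2 Proof of Theorem 3.2(a)

Let $\mathcal K(\lambda)=\frac1n\ln\mathbb Ee^{\lambda n\Delta}$. Apply Lemma B.1 with $m=n$ and $\mathcal G=\mathbb R^k$. Put $\Lambda=\ln\mathbb E_{\mathcal D}e^h$ and $p=e^{h-\Lambda}$. Since $\mathbb E_{\mathcal D}h=0$, we have $\Lambda\ge0$.

Apply Lemma B.2 to samples drawn from $p$, and then apply Lemma B.3. This gives
$$\ln H\le n\Lambda-\tfrac12\ln\det C-\tfrac12\mathbb E_{\mathcal D}[(1+nV)(h-\Lambda)]+\frac{3n\mu^4}{32}.$$
Put $\theta=1+\frac1{2n}+\frac{\mu^2}8\le\frac{17}{16}$. Using $\mathbb E_{\mathcal D}V\le\mu^2/4$, we obtain
$$\mathcal K(\lambda)\le\theta\,\mathbb E\Lambda-\tfrac12\mathbf E[V(1+M)]-\tfrac\lambda2\mathbf E[V\psi]+\frac{3\mu^4}{32}. \tag{3}$$
We bound the first three terms in turn. Let $r=\mathbf Ee^M-1=\mathbf E[e^M-1-M]\ge0$.

*First term.* Put $\Lambda_0=\ln\mathbb E_{\mathcal D}e^M\ge0$ and $p_0=e^{M-\Lambda_0}$. Hoeffding's lemma gives $\Lambda\le\Lambda_0+\lambda\mathbb E_{\mathcal D}[p_0\psi]+\lambda^2/8$. Moreover,
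$$\mathbb E_{\mathcal D}[p_0\psi]=\mathbb E_{\mathcal D}[(p_0-1)\phi]\le\mathbb E_{\mathcal D}(1-p_0)_+\le\mathbb E_{\mathcal D}(\Lambda_0-M)_+\le\Lambda_0+\tfrac12\mathbb E_{\mathcal D}|M| .$$
Since $\mathbb E\Lambda_0\le r$, Lemma A.4 yields
$$\mathbb E\Lambda\le r+\lambda\Big(r+\frac\mu{\sqrt{8\pi}}+\frac1{2\sqrt n}\Big)+\frac{\lambda^2}8 .$$

*Second term.* Since $\mathbf E\rho=1$ and $V\le\mu^2$,
$$r=\mathbf E\big[e^M(1-e^{-V/2})\big]\le\tfrac12\mathbf E[Ve^M]\le\tfrac12\mathbf E[V(1+M)]+\tfrac12\mu^2r .$$
So the second term of (3) is at most $-(1-\mu^2/2)r$. Also, $\mathbf E[VM]\le(\mathbf EV^2\cdot\mathbf EV)^{1/2}\le\mu^3/4$. The same display therefore gives
$$r\le\frac{\mu^2(1+\mu)}{8(1-\mu^2/2)}\le\frac{3\mu^2}{14}.$$

*Third term.* We have $\mathbb E_{\mathcal D}(-\psi)_+=\frac12\mathbb E_{\mathcal D}|\psi|\le\frac14$. By the last claim of Lemma A.2, $-\mathbb E_{\mathcal D}[V\psi]\le\mu^2/16+1/n$.

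Substituting into (3) gives $\mathcal K(\lambda)\le\varepsilon_0+\lambda B_0+\theta\lambda^2/8$ for all $\lambda\ge0$, where
$$\varepsilon_0=\Big(\frac{5\mu^2}8+\frac1{2n}\Big)\frac{3\mu^2}{14}+\frac{3\mu^4}{32}\le0.228\mu^4+\frac{0.027}n,$$
$$B_0=\theta\Big(\frac{3\mu^2}{14}+\frac\mu{\sqrt{8\pi}}+\frac1{2\sqrt n}\Big)+\frac{\mu^2}{32}+\frac1{2n}\le\frac\mu{\sqrt{8\pi}}+0.272\mu^2+\frac{0.67}{\sqrt n}.$$

It remains to remove the constant term $\varepsilon_0$. The function $\mathcal K$ is convex and $\mathcal K(0)=0$, so $\mathcal K(\lambda)/\lambda$ is nondecreasing. With $\lambda_0=\sqrt{8\varepsilon_0/\theta}$,
$$\frac{\mathcal K(\lambda)}\lambda\le\frac{\mathcal K(\lambda+\lambda_0)}{\lambda+\lambda_0}\le B_0+\sqrt{\frac{\theta\varepsilon_0}2}+\frac{\theta\lambda}8 .$$
The square root is at most $0.35\mu^2+0.12/\sqrt n$. Hence $\mathcal K(\lambda)\le\lambda B+\lambda^2/6$. Take $\lambda=t/n$. □

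### B.3 Proof of Theorem 3.2(b)

When $\mu$ is a constant, the error in Lemma B.2 is too large. We instead pass to a subsample of size $m$, chosen so that eigenvalues of $\Sigma$ near $1/m$ contribute little to its trace.

Assume $\varepsilon\le1$. Implicit constants depend only on $\mu_0$. Let $\delta\le1/2$ be the reciprocal of an integer. Define
$$\gamma(t)=\operatorname{tr}\big(\Sigma(I+t\Sigma)^{-1}\big),\qquad\mathcal G_m=\{y:\gamma(\delta m)-\gamma(m/\delta)\le\delta\}.$$
The function $\gamma$ is nonincreasing, with values in $[0,\mu^2/4]$.

**Lemma B.4.** *In a game of size $m\ge\delta^{-2}$, for $0\le\lambda\le1$,*
$$\frac1m\ln\mathbb E\Big[\mathbf 1_{\mathcal G_m}(Y)\,e^{\lambda\sum_{i\le m}\psi(X_i)}\Big]\le\lambda b(\mu)+\lambda^2+O(\delta^{1/3}).$$

*Proof.* If $\mathcal G_m$ is a null set, there is nothing to prove. Otherwise apply Lemma B.1, and fix $(y,\xi)$ with $y\in\mathcal G_m$. We have
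$$\frac1m\ln\det C=\frac1m\int_0^m\gamma(t)\,dt\le\frac{\delta\mu^2}4+\gamma(\delta m),\qquad \mathbb E_{\mathcal D}V=\gamma(m)\ge\gamma(m/\delta).$$
So $\frac1m\ln\det C-\mathbb E_{\mathcal D}V\le O(\delta)$, and it remains to bound $\frac1m\mathbb E\ln H$.

Put $w=(I+m\Sigma/\delta)^{-1/2}v$. Then
$$|w|^2\le V,\qquad\mathbb E_{\mathcal D}(V-|w|^2)=\gamma(m)-\gamma(m/\delta)\le\delta,\qquad\mathbb E_{\mathcal D}ww^\top\preceq\frac\delta mI. \tag{4}$$
The matrix defining $w$ is a contraction, so applying it inside the norm in $H$ can only increase $H$. The Fourier identity used in Lemma B.2 then gives
$$H\le\mathbb E_G|\chi(G)|^m,\qquad\text{where }\chi(g)=\mathbb E_{\mathcal D}\,e^{h+\mathrm i\langle g,w\rangle}.$$

Let $Q=\mathbb E_{\mathcal D}e^{2h}$ and $N=\mathbb E_{\mathcal D}e^{h-|w|^2/2}$. By (1), $\mathbb EQ=O(1)$. By Jensen's inequality, $N\ge e^{-\mu^2/8}$.

Let $K=\delta^{-1/3}$, and define $\chi_K$ like $\chi$ with $e^h$ replaced by $\min(e^h,K)$. Then $|\chi-\chi_K|\le Q/K$ and $|\mathbb E_G\chi_K|\le N$. By (4), $\chi_K$ is Lipschitz with constant $\omega=K\sqrt{\delta/m}$. The variance bound, applied to its real and imaginary parts, gives $\mathbb E_G|\chi_K|\le N+\sqrt2\,\omega$.

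Now use the inequality $a^m\le N^me^{m(a-N)/N}$ for $a\ge0$, followed by Gaussian concentration for $|\chi_K|$:
$$\frac1m\ln H\le\ln N+\frac{Q/K+\sqrt2\,\omega}N+\frac{m\omega^2}{2N^2}\le\ln N+O\big(\delta^{1/3}(1+Q)\big).$$
Finally, (4) and Cauchy–Schwarz give
$$N\le\mathbb E_{\mathcal D}[\rho e^{\lambda\psi}]+\tfrac12\mathbb E_{\mathcal D}\big[e^h(V-|w|^2)\big]\le\mathbb E_{\mathcal D}[\rho(1+\lambda\psi+\lambda^2)]+\tfrac12\mu\sqrt{Q\delta}.$$
By Lemma A.4 and $m\ge\delta^{-2}$, we conclude that $\mathbb E\ln N\le\mathbb EN-1\le\lambda b(\mu)+\lambda^2+O(\sqrt\delta)$. □

Return to the game of size $n$, and let $\delta^{-2}\le m\le n$. Condition on $X_{m+1},\dots,X_n$. The map $y_j\mapsto y_j-\sum_{i>m}v_j(X_i;y_{<j})$ can be inverted one coordinate at a time. It turns the interaction into a game of size $m$ with the same $v$, $\Sigma$ and $\phi$, so Lemma B.4 applies conditionally.

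The joint law of $(\boldsymbol X,Y)$ is invariant under permutations of the sample. Also, $m\Delta$ is the average of $\sum_{i\in \mathcal I}\psi(X_i)$ over all $m$-element sets $\mathcal I\subseteq[n]$. Jensen's inequality therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_m}(Y)e^{\lambda m\Delta}\big]\le\exp\Big(m\big(\lambda b(\mu)+\lambda^2+O(\delta^{1/3})\big)\Big).$$
Take $\lambda=\varepsilon/2$, and fix $\delta$ so that the $O(\delta^{1/3})$ term is at most $\varepsilon^2/8$. By Markov's inequality,
$$\Pr[Y\in\mathcal G_m,\ \Delta>b(\mu)+\varepsilon]\le e^{-m\varepsilon^2/8}. \tag{5}$$

Let $J=\lceil\mu_0^2/(4\delta)\rceil$, and put $m_j=\delta^{-2j}\lfloor\delta^{2J}n\rfloor$ for $0\le j\le J$. For large $n$, these are integers in $[\delta^{-2},n]$. Since $m_j/\delta=\delta m_{j+1}$, the following sum telescopes:
$$\sum_{j<J}\big(\gamma(\delta m_j)-\gamma(m_j/\delta)\big)\le\mu_0^2/4\le J\delta .$$
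So every transcript lies in some $\mathcal G_{m_j}$ with $j<J$. Summing (5) gives
$$\Pr[\Delta>b(\mu)+\varepsilon]\le Je^{-m_0\varepsilon^2/8}.$$
For large $n$, this is at most $e^{-cn}$ with $c=\delta^{2J}\varepsilon^2/16$. □

## C Omitted Proofs

### C.1 Proofs of Theorems 2.1 and 2.4

Let $\Delta_j$ be the overfitting of $\phi_j$. The $j$th error is $E_j=\Delta_j+\sigma Z_j$, and $Z_j$ is independent of $\Delta_j$. Applying Theorem 3.2(a) to $\phi_j$ and to $1-\phi_j$ gives $\mathbb Ee^{\pm tE_j}\le e^{tB+t^2s^2/2}$ for $t\ge0$. By Chernoff's bound and a union bound,
$$\Pr\Big[\max_j|E_j|>B+t\Big]\le2k\,e^{-t^2/(2s^2)}.$$
This proves Theorem 2.1.

Integrating this tail gives $\mathbb E(\max_j|E_j|-B)_+^2\le2s^2(\ln(2k)+1)$. Likewise, $\Pr[|\Delta_j|>B+t]\le2e^{-3nt^2/2}$ gives $\mathbb E(|\Delta_j|-B)_+^2\le4/(3n)$. Theorem 2.4 follows from Minkowski's inequality and the identity $\mathbb EE_j^2=\sigma^2+\mathbb E\Delta_j^2$. □

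### C.2 Proof of Theorem 3.1

With $Z=(Z_1,\dots,Z_d)$, the score that $\phi^*$ thresholds is
$$\frac{\langle x,Z\rangle}{\sqrt d}+\sum_{i\le n}\frac{\langle x,X_i\rangle}{2n\sigma\sqrt d}.$$
For fixed $x$, the first term is standard normal. The $n$ summands are independent of it and of each other, and are symmetric with variance $1/(4n^2\sigma^2)$. None of these laws depends on $x$.

Let $G$ denote the normal term, $R$ the sum of $n-1$ summands, and $R'$ the remaining summand. The score of a fresh point has the law of $G+R+R'$. The score of $X_1$ has the law of $G+R+\nu/2$. Therefore
$$\mathbb E\Delta=\Pr\Big[G+R>-\frac\nu4\Big]-\Pr\Big[G+R+R'>\frac\nu4\Big]\ge\Pr\Big[|G+R|\le\frac\nu4\Big]-\frac{\mathbb E|R'|}{\sqrt{2\pi}}.$$
By Jensen's inequality, the density of $G+R$ at $t$ is at least $(2\pi)^{-1/2}e^{-t^2/2-\mathbb ER^2/2}$. The theorem follows from $\mathbb ER^2\le1/(4n\sigma^2)$ and $\mathbb E|R'|\le1/(2n\sigma)$. □

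### C.3 Proof of Theorem 2.2

Put $T=b(\mu)+\sigma\sqrt{2\ell}$. By passing to subsequences, we may assume that $\mu$ and $\sigma\sqrt\ell$ converge in $[0,\infty]$. If $\sigma\sqrt\ell$ is bounded, then $\ell/n=\sigma^2\ell/(n\sigma^2)\to0$, and in particular $n\to\infty$.

**Upper bound.** We show that $W\le(1+o(1))T$. At the same time, we show that every query chosen from the transcript satisfies
$$\mathbb E(\Delta-b(\mu))_+=o(T). \tag{6}$$
Except with probability $\beta/2$,
$$\max_j|Z_j|\le\sqrt{2\ln(4k/\beta)}\sim\sqrt{2\ell}.$$
There are three cases.

1. *Either $\sigma\sqrt\ell\to\infty$ or $\mu\to\infty$.* Then $1-b(\mu)=o(T)$, and both claims follow from $|\Delta|\le1$.
2. *$\sigma\sqrt\ell$ is bounded and $\mu$ has a positive finite limit.* Then $T$ is bounded away from zero. For each fixed $\varepsilon$, Theorem 3.2(b) gives $\max_j|\Delta_j|\le b(\mu)+\varepsilon$ except with probability $2ke^{-cn}$. This is eventually below $\beta/2$, because $\ell=o(n)$. The same theorem gives (6).
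3. *$\sigma\sqrt\ell$ is bounded and $\mu\to0$.* Then $n^{-1/2}=o(\sigma)$, so $s\sim\sigma$ and $B=b(\mu)+o(T)$. The claims follow from Theorems 2.1 and 3.2(a).

**Lower bound.** Run the two-round strategy with $d=k-\lceil k/\ln k\rceil$, and let $\Delta$ be the overfitting of $\phi^*$. By concavity, $b(\nu)\ge\sqrt{d/k}\,b(\mu)$. Also, $1/(n\sigma)=o(\sigma)$. So Theorem 3.1 gives $\mathbb E\Delta\ge b(\mu)-o(T)$. Together with (6), this yields
$$\mathbb E(b(\mu)-\Delta)_+=b(\mu)-\mathbb E\Delta+\mathbb E(\Delta-b(\mu))_+=o(T).$$
By Markov's inequality, for each fixed $\varepsilon\in(0,1)$,
$$\Pr[\Delta\ge b(\mu)-\varepsilon T]\to1. \tag{7}$$

For large $k$, a standard normal exceeds $(1-\varepsilon)\sqrt{2\ell}$ with probability $p\ge e^{-(1-\varepsilon)\ell}$. Thus, eventually,
$$(k-d)p\ge\frac{\beta k^\varepsilon}{\ln k}\ge4\beta .$$
So some $Z_j$ with $j>d$ exceeds this level with probability at least $1-e^{-4\beta}\ge1.7\beta$, where we used $\beta\le1/2$. These noise variables are independent of $\Delta$. By (7), some answer has error above $(1-2\varepsilon)T$ with probability eventually greater than $\beta$. Since $\varepsilon$ was arbitrary, $W\ge(1-o(1))T$. □

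### C.4 Proof of Corollary 2.3

The assumption $\ell=o(k)$ forces $k\to\infty$. Let
$$T(\sigma)=b(\mu)+\sigma\sqrt{2\ell}=b(\mu)+\kappa/\mu,\qquad T^*=\inf_{\sigma>0}T(\sigma).$$
Since $b(t)\ge b(1)\min(t,1)$ and $\kappa$ is bounded, $T^*\ge c\sqrt\kappa$ for some constant $c>0$.

Define $\sigma_0$ by $n\sigma_0^2=(k/\ell)^{1/4}$. Then $n\sigma_0^2\to\infty$. Moreover, $2\ell\sigma_0^2=\sqrt2\,\kappa(\ell/k)^{1/4}$, so $\sigma_0\sqrt{2\ell}=o(T^*)$.

Raising a smaller $\sigma$ to $\sigma_0$ increases $T(\sigma)$ by at most $o(T^*)$. Hence $\inf_{\sigma\ge\sigma_0}T(\sigma)\sim T^*$. Theorem 2.2 holds along every admissible sequence, so it holds uniformly over $\sigma\ge\sigma_0$. Thus $\inf_{\sigma\ge\sigma_0}W\sim T^*$.

If $\sigma<\sigma_0$, the analyst adds independent noise to the first $d$ answers to bring the noise level up to $\sigma_0$. It then constructs $\phi^*$ for that level. By (7), with probability tending to one,
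$$\Delta\ge(1-\varepsilon)T(\sigma_0)-\sigma_0\sqrt{2\ell}\ge(1-\varepsilon-o(1))T^* .$$
Some $Z_j$ with $j>d$ is positive with probability tending to one. So $W\ge(1-o(1))T^*$ uniformly over $\sigma<\sigma_0$, which proves the first claim.

Finally, suppose $\kappa\to0$. Then $T^*\to0$, so every asymptotically optimal $\mu$ tends to zero, and $b(\mu)\sim\mu/\sqrt{8\pi}$. The function $\mu/\sqrt{8\pi}+\kappa/\mu$ is minimized at $\mu^2=\kappa\sqrt{8\pi}$, where its value is $(4k\ell/\pi)^{1/4}/\sqrt n$. The corresponding noise variance is $\sigma^2=\frac1{4n}\sqrt{k/(\pi\ell)}$. It satisfies $n\sigma^2\to\infty$, so Theorem 2.2 applies to it. □
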